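# On the limits of adaptive confidence sets under arbitrary norms in sparse linear models

Claude

*Autonomous unpublished manuscript*

## Abstract

Honest confidence sets for a sparse regression vector can adapt to the sparsity $k$ if the loss is suitably re-weighted. We determine how far any change of norm can take this idea. We assume standard Gaussian design and noise, bounded signal, and a maximal sparsity $K\to\infty$ with $K\log^2(ep/K)=o(n)$. For a regularly growing function $r$, there is a norm with minimax rate proportional to $r(k)$ that admits adaptive confidence sets if and only if $\sum_i\exp(-A2^i/r(2^i)^4)<\infty$ for some $A$. Thus the growth $(k/\log\log k)^{1/4}$ is attainable, while $k^{1/4}$ is attainable in no norm. For Hilbertian norms the criterion is $\sum_i r(2^i)^4/2^i<\infty$, so ellipsoids are strictly suboptimal. The lower bounds are non-asymptotic, and the general one assumes nothing about the norm.

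## 1 Introduction

Let

$$Y=X\theta+\varepsilon, \tag{1}$$

where $X$ is an $n\times p$ matrix and all entries of $X$ and $\varepsilon$ are independent $N(0,1)$ variables. The vector $\theta$ has bounded Euclidean norm and at most $K$ non-zero coordinates. Fix a norm $\|\cdot\|$ as the loss, and let $R(k)$ be the minimax risk over $k$-sparse vectors. A confidence set is *honest* if its coverage is uniform over the $K$-sparse vectors. It is *adaptive* if its diameter is of order $R(k)$ whenever $\theta$ is $k$-sparse, for every $k\le K$.

Whether such sets exist depends on the loss. Under Euclidean loss they do not, by Nickl and van de Geer [2]; see [3] for $\ell_q$ losses. Under the maximum norm they do, as for the de-sparsified estimators of [4], but there the rate does not depend on $k$ and there is nothing to adapt to. Motivated by results on Wasserstein distances [5], Xie [1] found an intermediate regime. For the loss

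$$\|x\|_{\ell_2^{-\alpha}}^2=\sum_{j=1}^p j^{-2\alpha}x_j^2 \tag{2}$$

with $1/4\le\alpha<1/2$, that paper gives honest sets of diameter $\sqrt{k^{1-2\alpha}\log p/n}$, and it rules out adaptation for $\alpha<1/4$. Within this family, the diameter can therefore vary with the sparsity by a factor of up to $k^{1/4}$.

We ask whether a better loss would allow more. One could try other weights, non-diagonal quadratic forms, sorted norms, or norms unrelated to the coordinate system. The quantity to maximise is $R(k)/R(1)$, which measures the gain from adapting and is unchanged when the norm is rescaled.

Theorem 2.2 shows that the exponent $1/4$ is a barrier for all norms. If $K\log^2(ep/K)\le cn$ and an honest set has diameter at most $\delta$ with high probability at $\theta=0$, then, whatever the norm,

$$R(k)\le C\,\delta\,k^{1/4}\qquad\text{for every power of two }k\le K/4. \tag{3}$$

For all but at most $\sqrt{\log K}$ of these $k$, the bound improves to

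$$R(k)\le C\,\delta\,(k/\log\log K)^{1/4}. \tag{4}$$

The iterated logarithm is sharp. Corollary 2.3 gives a necessary and sufficient condition for a regular growth profile to be compatible with adaptation in some norm, and a stricter necessary and sufficient condition for Hilbertian norms. The regime includes that of [1], where $p\simeq n$ and $K=o(n/\log p)$.

The bound (4) may seem to contradict the case $\alpha=1/4$ of [1]. It does not, because the rate used there is not minimax. Its optimality is asserted in [1] with only a sketch of proof, and Corollary 2.4 shows that the factor $\log p$ is superfluous for $0<\alpha<1/2$. Measured against the true rate, $\alpha=1/4$ is on the impossible side of the transition.

Lower bounds for confidence sets come from priors that are hard to distinguish from zero. These priors are usually constructed for a given loss, as in [1, 2, 6], or in [7, 8] for sparse detection with unequal variances. Abdalla, Paouris and Vershynin [9] and Zheng and Wang [10] express the detection radius of an arbitrary set of directions through the inner product of two draws from an optimal prior. For an unspecified norm, the difficulty is to find a good prior. Closest in spirit is the work of Jia and Polyanskiy [11], who extract one from an estimation problem. They treat Euclidean loss on orthosymmetric convex sets and lose a factor logarithmic in the dimension. Here the norm is arbitrary, and such a factor would hide (4) entirely.

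Our prior is the difference of two posterior draws in a least favourable estimation problem. It is sparse, sub-Gaussian, and large in the given norm. The main technical step shows that the inner product of two independent copies of *any* symmetric $s$-sparse sub-Gaussian vector has exponential moments at scale $\sqrt s$. This holds in every dimension and under any dependence between the coordinates. We deduce it from a general decay estimate for the Rényi divergence of sub-Gaussian mixtures (Lemma 4.1). Mixing over sparsity levels then produces the iterated logarithm, as mixing over resolution levels does in Spokoiny's work on adaptive testing [12]. The upper bounds use established ideas, namely blockwise model selection [13] and risk estimation from a split sample [14].

## 2 Main Results

### 2.1 Conditions and notations

We write $|x|$ for the Euclidean norm, $\|x\|_0$ for the number of non-zero coordinates, and $x_S$ for the projection of $x$ on the coordinates in $S$. Fix $0<b<\infty$, put $\bar\tau=\sqrt{1+b^2}$, and let

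$$\Theta(k)=\{\theta\in\mathbb R^p:\|\theta\|_0\le k,\ |\theta|\le b\},\qquad R(k)=\inf_{\hat\theta}\sup_{\theta\in\Theta(k)}\mathbb E_\theta\|\hat\theta-\theta\|.$$

Diameters are measured in the loss norm. A norm is *Hilbertian* if its square is a quadratic form. The letter $g$ denotes a standard Gaussian vector independent of everything else, and $\gamma$ is its law. We write $x\simeq y$ if $x/y$ is bounded above and below by positive constants.

A *profile* is a non-decreasing function $r:\mathbb N\to(0,\infty)$ such that

$$r(2k)\le 2^{\kappa}r(k)\quad\text{for all }k,\text{ for some }0\le\kappa<1/2. \tag{5}$$

For $0\le i\le\log_2p$ let $B_i=\{j\le p:2^i\le j<2^{i+1}\}$. To a profile we attach the two norms

$$\|x\|_{r,\infty}=\max_i v_i|x_{B_i}|,\qquad \|x\|_{r,2}=\Big(\sum_i w_i^2|x_{B_i}|^2\Big)^{1/2},$$

where $v_i^2=2^{-i}r(2^i)^2$, $w_0=r(1)$, and

$$w_i^2=2^{-i}\big(r(2^i)^2-r(2^{i-1})^2+2^{-i}r(1)^2\big),\qquad i\ge1.$$

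Given a positive function $f$ and $m\ge1$, consider the numbers $u_i=2^{-i/4}f(2^i)$ for $1\le2^i\le m$. Let $u_{(1)}\ge u_{(2)}\ge\cdots$ be their decreasing rearrangement, and define

$$\Lambda_\infty(f,m)=\max_N\,u_{(N)}\log^{1/4}(N+1),\qquad \Lambda_2(f,m)=\Big(\sum_i u_i^4\Big)^{1/4}.$$

### 2.2 Adaptive estimation at a prescribed rate

Every profile occurs as a minimax rate.

**Theorem 2.1.** *Let $r$ be a profile and take the loss $\|\cdot\|_{r,q}$, $q\in\{2,\infty\}$. Then*

$$R(k)\simeq r(k)/\sqrt n,\qquad 1\le k\le\min(n,p),$$

*with constants depending only on $b,\kappa$. For each $\eta>0$ there are a constant $D=D(b,\kappa,\eta)$ and a single estimator $\hat\theta$ such that, for all $k\le p$ and $\theta\in\Theta(k)$,*

$$\mathbb P_\theta\big(\|\hat\theta-\theta\|_{r,q}>Dr(k)/\sqrt n\big)\le\eta.$$

### 2.3 Honest adaptive confidence sets

**Theorem 2.2.** *Let $\beta,\beta'>0$ satisfy $2\beta+\beta'<1$.*

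*The upper bound: Let $n\ge2$, let $r$ be a profile, and take the loss $\|\cdot\|_{r,q}$, $q\in\{2,\infty\}$. There is a confidence set $\mathcal C$ with $\inf_{\theta\in\Theta(p)}\mathbb P_\theta(\theta\in\mathcal C)\ge1-\beta$ such that, for all $k\le p$,*

$$\sup_{\theta\in\Theta(k)}\mathbb P_\theta\Big(\operatorname{diam}\mathcal C>D\,\frac{r(k)+\Lambda_q(r,p)}{\sqrt n}\Big)\le\beta'. \tag{6}$$

*Here $D$ depends only on $b,\kappa,\beta,\beta'$.*

*The lower bound: There is $c>0$, depending only on $b,\beta,\beta'$, with the following property. Let $4\le K\le p$ satisfy*

$$K\log^2(ep/K)\le cn, \tag{7}$$

*and let the loss be any norm on $\mathbb R^p$. If a confidence set $\mathcal C$ satisfies*

$$\inf_{\theta\in\Theta(K)}\mathbb P_\theta(\theta\in\mathcal C)\ge1-\beta,\qquad \mathbb P_0(\operatorname{diam}\mathcal C>\delta)\le\beta', \tag{8}$$

*then*

$$\delta\ge c\,\Lambda_\infty(R,K/4). \tag{9}$$

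*If the norm is Hilbertian, then also*

$$\delta\ge c\,\Lambda_2(R,K/4). \tag{10}$$

The lower bound assumes no regularity of $R$. Taking $N=1$ and $N=\lceil\sqrt{\log K}\rceil$ in (9) gives (3) and (4).

The order of condition (7) cannot be relaxed in general. Under Euclidean loss, the set $\{\vartheta:|\vartheta|^2\le(|Y|^2/n-1+A/\sqrt n)_+\}$ is honest for large $A$, and its diameter at zero is $O_P(n^{-1/4})$. The usual Fano bound (cf. [15]) gives $R(k)^2\gtrsim k\log(ep/k)/n$ when $k\log(ep/k)\le n$. For such $k$, (3) fails as soon as $k\log^2(ep/k)/n\to\infty$.

Now let $n\to\infty$, with $p$, $K$ and the norm depending on $n$, and assume

$$K\le p,\qquad K\to\infty,\qquad K\log^2(ep/K)=o(n). \tag{11}$$

A sequence of norms *has profile $r$* if $R(k)/R(1)\simeq r(k)$ uniformly over $k\le K$ and large $n$. It *admits adaptive confidence sets* if, for all $\beta,\beta'>0$, there are a constant $D$ and sets $\mathcal C_n$ such that, for large $n$,

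$$\inf_{\theta\in\Theta(K)}\mathbb P_\theta(\theta\in\mathcal C_n)\ge1-\beta,\qquad \max_{k\le K}\sup_{\theta\in\Theta(k)}\mathbb P_\theta\big(\operatorname{diam}\mathcal C_n>DR(k)\big)\le\beta'.$$

**Corollary 2.3** (The attainable profiles). *Assume (11) and let $r$ be a profile. Some sequence of norms has profile $r$ and admits adaptive confidence sets if and only if*

$$\sum_{i\ge0}\exp\Big(-A\,\frac{2^i}{r(2^i)^4}\Big)<\infty\quad\text{for some }A>0. \tag{12}$$

*The norms can be chosen Hilbertian if and only if*

$$\sum_{i\ge0}\frac{r(2^i)^4}{2^i}<\infty. \tag{13}$$

The table lists some profiles near the boundary and says whether they are compatible with adaptation.

| Growth of $r(k)$ | In some norm | In some Hilbertian norm |
|---|---|---|
| $(k/\log^{2}k)^{1/4}$ | yes | yes |
| $(k/\log k)^{1/4}$ | yes | no |
| $(k/\log\log k)^{1/4}$ | yes | no |
| $r(k)^4\log\log k/k\to\infty$, for instance $k^{1/4}$ | no | no |

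**Corollary 2.4** (Polynomial weights). *Assume (11) and take the loss (2) with $0<\alpha<1/2$. Then $R(k)\simeq\sqrt{k^{1-2\alpha}/n}$ for $k\le K$, and adaptive confidence sets exist if and only if $\alpha>1/4$.*

## 3 Proofs for main results

### 3.1 Proof of Theorem 2.1

*Proof.* Write $\|\cdot\|=\|\cdot\|_{r,q}$. The definitions give

$$w_i\le v_i\le r(1),\qquad r(2^i)^2\le\sum_{l\le i}2^lw_l^2\le2r(2^i)^2. \tag{14}$$

In particular $\|x\|\le r(1)|x|$.

Let $\phi_i(l)=l\log(e2^i/l)$ for $1\le l\le2^i$, and $\phi_i(l)=2^i$ for larger $l$. This function is non-decreasing in $l$. Define an auxiliary norm by

$$[z]=\max_i\max_{\emptyset\ne S\subset B_i}\frac{|z_S|}{\sqrt{\phi_i(\#S)}}.$$

For $l\le2^i$, the block $B_i$ has at most $e^{\phi_i(l)}$ subsets $S$ of size $l$. Each satisfies $\mathbb Ee^{|g_S|^2/4}=2^{l/2}\le e^{\phi_i(l)}$, and $\phi_i(l)\ge(l+i)/4$. Hence, for $t\ge4$,

$$\mathbb P([g]>t)\le\sum_{i\ge0}\sum_{l\ge1}e^{-(t^2/4-2)(l+i)/4}\le Ce^{-t^2/16}. \tag{15}$$

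We also have

$$\|h\|\le C\,r(k)\,[h]\qquad\text{whenever }\|h\|_0\le2k. \tag{16}$$

Indeed, $|h_{B_i}|^2\le[h]^2\phi_i(2k)$. By (5) and (14), the blocks with $2^i\le2k$ contribute at most $4r(k)^2[h]^2$ to $\|h\|^2$. For the other blocks, (5) gives

$$v_i^2\phi_i(2k)\le Cr(k)^2(2^i/k)^{2\kappa-1}\log(e2^i/k).$$

These terms sum to at most $Cr(k)^2$ because $\kappa<1/2$.

Let $\tilde\theta=X^TY/n=\theta^*+\sigma\zeta$ be the decomposition of Lemma A.1. There $\sigma$ is observable and $\theta^*$ is a multiple of $\theta$. Let $\check\theta_k$ minimise $[\tilde\theta-x]$ over $k$-sparse $x$. If $\theta\in\Theta(k)$, then $[\check\theta_k-\theta^*]\le2\sigma[\zeta]$. By (15), (16) and Lemma A.1,

$$\mathbb E_\theta\|\check\theta_k-\theta\|\le Cr(k)\,\mathbb E\sigma\;\mathbb E\,[\zeta]+r(1)\,\mathbb E|\theta^*-\theta|\le Cr(k)/\sqrt n.$$

For the adaptive estimator, let $\hat k$ be the least $l\ge1$ with $[\tilde\theta-\check\theta_l]\le A\sigma$, and put $\hat\theta=\check\theta_{\hat k}$. On the event $[\zeta]\le A$ we have $\hat k\le k$ and $[\hat\theta-\theta^*]\le2A\sigma$, so

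$$\|\hat\theta-\theta\|\le CA\sigma r(k)+r(1)|\theta^*-\theta|.$$

For large $A$, the claim follows from (15), Lemma A.1 and Markov's inequality.

For the lower bound on $R(k)$, draw $\theta$ uniformly from $\{-t,t\}^k\times\{0\}^{p-k}\subset\Theta(k)$, where $t=\min(b,1/2)/\sqrt n$. Flipping one sign gives Kullback–Leibler divergence $2nt^2\le1/2$, hence total variation distance at most $1/2$. Every estimator therefore has $\mathbb E|\hat\theta_j-\theta_j|\ge t/2$ for $j\le k$. Both norms are increasing functions of the absolute values of the coordinates, so Jensen's inequality gives

$$R(k)\ge\tfrac t2\|\mathbf 1_{\{1,\dots,k\}}\|.$$

Let $i$ be the largest integer with $2^{i+1}-1\le k$. By (5) and (14), the last norm is at least $r(2^i)\ge r(k)/2$. □

### 3.2 Proof of Theorem 2.2 - The upper bound

*Proof.* Compute the estimator $\hat\theta$ of Theorem 2.1, with $\eta=\beta'/2$, from the first $\lfloor n/2\rfloor$ observations. Apply Lemma A.1 to the remaining ones to obtain $\tilde\theta=\theta^*+\sigma\zeta$. Put $\Lambda=\Lambda_q(r,p)$, $u_i=2^{-i/4}r(2^i)$ and

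$$W_i=|(\tilde\theta-\hat\theta)_{B_i}|^2-\sigma^2\,\#B_i.$$

Let $W=\max_iv_i^2W_i$ if $q=\infty$, and $W=\sum_iw_i^2W_i$ if $q=2$. For $A\ge2$, set $T=8A\sigma^2\Lambda^2$ and

$$\mathcal C=\Big\{\vartheta:\|\vartheta-\hat\theta\|\le\sqrt{2(W+T)_+}+Ar(1)/\sqrt n\Big\}.$$

Let $h=\theta^*-\hat\theta$. We claim that

$$\big|W-\|h\|^2\big|\le\tfrac12\|h\|^2+T \tag{17}$$

except with a probability that tends to zero as $A\to\infty$, at a speed depending only on $b$. Condition on $h$ and $\sigma$, which are independent of $\zeta$. By Lemma A.1 we may treat $\zeta$ as standard Gaussian, at the cost of a factor $\bar\tau$ in the probability. We have

$$W_i-|h_{B_i}|^2=2\sigma\langle h_{B_i},\zeta\rangle+\sigma^2\big(|\zeta_{B_i}|^2-\#B_i\big).$$

Suppose $q=\infty$. We use the Gaussian tail bound and the inequality $\mathbb P(|\chi^2_m-m|>2\sqrt{mx}+2x)\le2e^{-x}$ of [16, Lemma 1]. With probability at least $1-4e^{-x_i}$,

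$$\big|W_i-|h_{B_i}|^2\big|\le\tfrac12|h_{B_i}|^2+\sigma^2\big(2\sqrt{2^ix_i}+6x_i\big).$$

Choose $x_i=A\min(\Lambda^4/u_i^4,\,2^i)$. Since $v_i^2=2^{-i/2}u_i^2$ and $x_i\le A2^{i/2}\Lambda^2/u_i^2$, we get

$$v_i^2\big(2\sqrt{2^ix_i}+6x_i\big)\le8A\Lambda^2.$$

Taking maxima over $i$ gives (17). The definition of $\Lambda_\infty$ controls the exceptional probability:

$$\sum_ie^{-x_i}\le\sum_{N\ge1}(N+1)^{-A}+\sum_{i\ge0}e^{-A2^i}\longrightarrow0\qquad(A\to\infty).$$

Suppose $q=2$. Then $\sum_i2^iw_i^4\le\Lambda^4$, and so $\max_iw_i^2\le\Lambda^2$. Thus $W$ has mean $\|h\|^2$ and variance at most $4\sigma^2\Lambda^2\|h\|^2+2\sigma^4\Lambda^4$. By Chebyshev's inequality, with probability at least $1-1/A$,

$$\big|W-\|h\|^2\big|\le\sqrt A\big(2\sigma\Lambda\|h\|+\sqrt2\sigma^2\Lambda^2\big)\le\tfrac12\|h\|^2+T.$$

This proves the claim.

By Lemma A.1, we can now choose $A$ so that (17), $|\theta^*-\theta|\le A/\sqrt n$ and $\sigma^2\le A/n$ hold together with probability at least $1-\min(\beta,\beta'/2)$. On this event $\|h\|^2\le2(W+T)$, so $\theta\in\mathcal C$. On the same event,

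$$2(W+T)\le3\|h\|^2+4T,\qquad \|h\|\le\|\hat\theta-\theta\|+Ar(1)/\sqrt n.$$

Together with Theorem 2.1, these inequalities give (6). □

### 3.3 Proof of Theorem 2.2 - The lower bound

*Proof.* Let $\mathcal G(s)$ be the class of bounded random vectors $\Delta$ in $\mathbb R^p$ such that $-\Delta$ has the same law as $\Delta$, $\|\Delta\|_0\le s$ almost surely, and

$$\mathbb Ee^{\langle x,\Delta\rangle}\le e^{|x|^2/2}\quad\text{for all }x\in\mathbb R^p. \tag{18}$$

We use three lemmas, proved in Section 4. The first turns the minimax risk into a prior.

**Lemma 3.1.** *For every norm and every $k\le p$, there is $\Delta\in\mathcal G(2k)$ with $\|\Delta\|\ge\sqrt n\,R(k)/(24\bar\tau)$ almost surely.*

The second controls inner products. Its essential feature is that part (a) does not involve $p$.

**Lemma 3.2.** *Let $\Delta\in\mathcal G(s)$ with $s\le p$, and let $\Delta'$ be an independent copy.*

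*(a) $\mathbb Ee^{t\langle\Delta,\Delta'\rangle}\le e^{80st^2}$ for $|t|\le1/4$.*

*(b) If $\Gamma\in\mathcal G(s')$ is independent of $\Delta$, then $\mathbb E\langle\Delta,\Gamma\rangle^2\le Cs^{3/4}(s')^{1/4}$ with $C$ universal.*

*(c) $\mathbb E|\Delta|^2\le6s\log(ep/s)$.*

The third reduces the problem to detecting a shift of a Gaussian vector.

**Lemma 3.3.** *Suppose (8) holds, and put $\omega=1-2\beta-\beta'$. Every $K$-sparse random vector $\Xi$ satisfies*

$$\omega\le\mathbb P\big(\|\Xi\|\le\sqrt{2n}\,\delta\big)+\mathrm{TV}(\Xi+g,g)+\frac{\mathbb E|\Xi|^2}{2nb^2}+\frac{\mathbb E|\Xi|^2}{4\sqrt n}+\frac2n.$$

For any random vector $\Xi$, the density of $\Xi+g$ with respect to $\gamma$ is $L_\Xi(x)=\mathbb Ee^{\langle x,\Xi\rangle-|\Xi|^2/2}$. For independent $\Xi$ and $\Gamma$ we have the standard identity

$$\int L_\Xi L_\Gamma\,d\gamma=\mathbb Ee^{\langle\Xi,\Gamma\rangle}. \tag{19}$$

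In particular $\mathrm{TV}(\Xi+g,g)^2\le\mathbb Ee^{\langle\Xi,\Xi'\rangle}-1$. Throughout this proof, a prime on a random vector denotes an independent copy.

Let $i$ range over the integers with $1\le2^i\le K/4$, and put $s_i=2^{i+1}$ and $u_i=2^{-i/4}R(2^i)$. Then $\sum_is_i\le K$. Lemma 3.1 provides independent vectors $\Delta_i\in\mathcal G(s_i)$ with

$$s_i^{-1/4}\|\Delta_i\|\ge c_1\sqrt n\,u_i\quad\text{almost surely}, \tag{20}$$

where $c_1>0$ depends only on $b$. Both priors constructed below satisfy

$$\mathbb E|\Xi|^2\le6\sum_i\sqrt{s_i}\log(ep/s_i)\le C\sqrt K\log(ep/K). \tag{21}$$

If $c$ in (7) is small enough, the last three terms in Lemma 3.3 then sum to at most $\omega/3$. Consequently

$$\mathrm{TV}(\Xi+g,g)\le\omega/3\quad\Longrightarrow\quad\mathbb P\big(\|\Xi\|\le\sqrt{2n}\,\delta\big)\ge\omega/3. \tag{22}$$

*General norms: a mixture of scales.* Fix $N$ and let $M=\lfloor\sqrt N\rfloor$. List the indices $i$ with $u_i\ge u_{(N)}$ in increasing order, and let $J$ consist of those in positions $M,2M,\dots,M^2$. Distinct elements of $J$ differ by at least $M$, and $s_i\ge2^M$ for $i\in J$.

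For a constant $0<a_0\le1/160$, put

$$a=a_0\log(M+1),\qquad \Xi_i=(a/s_i)^{1/4}\Delta_i.$$

Let $\Xi$ equal $\Xi_i$ for an index $i$ drawn uniformly from $J$. Since $\sqrt a\le M$, Lemma 3.2(c) gives (21).

Write $F_{il}=\langle\Xi_i,\Xi_l'\rangle$. For $i\in J$ we have $2\sqrt{a/s_i}\le2\sqrt{a_0}\le1/4$. Lemma 3.2(a) therefore gives

$$\mathbb Ee^{F_{ii}}\le(M+1)^{80a_0},\qquad \mathbb Ee^{2F_{ii}}\le e^{320a}\le(M+1)^2.$$

By (19) and the Cauchy–Schwarz inequality, $\mathbb Ee^{2F_{il}}\le(M+1)^2$ for all $i,l\in J$. For $i\ne l$, Lemma 3.2(b) gives $\mathbb EF_{il}^2\le Ca2^{-M/4}$. Since $e^x-1\le xe^x$, another application of Cauchy–Schwarz yields

$$\mathbb Ee^{F_{il}}-1\le C\sqrt a\,2^{-M/8}(M+1),\qquad i\ne l.$$

Averaging over $i,l\in J$ and using Bernoulli's inequality, we obtain

$$\mathbb Ee^{\langle\Xi,\Xi'\rangle}-1\le\frac{(M+1)^{80a_0}-1}{M}+C\sqrt{a_0\log(M+1)}\;2^{-M/8}(M+1)\le C'\sqrt{a_0},$$

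where $C'$ is universal.

Choose $a_0$, depending only on $\omega$, so that (22) applies. By (20), $\|\Xi\|\ge c_1a^{1/4}\sqrt n\,u_{(N)}$ almost surely. Hence $\sqrt2\,\delta\ge c_1a^{1/4}u_{(N)}$. As $\log(M+1)\ge\frac12\log(N+1)$ and $N$ was arbitrary, (9) follows.

*Hilbertian norms: a sum of scales.* Let $\Lambda=\Lambda_2(R,K/4)$. For a new constant $0<a_0\le1/400$, put $a_i=a_0u_i^4/\Lambda^4$, so that $\sum_ia_i=a_0$. Let the $U_i$ be uniform on $[-1,1]$, independent of each other and of the $\Delta_i$. Define

$$\Xi_i=(a_i/s_i)^{1/4}U_i\Delta_i,\qquad \Xi=\sum_i\Xi_i.$$

Then $U_i\Delta_i\in\mathcal G(s_i)$, the vector $\Xi$ is $K$-sparse, and (21) holds by Lemma 3.2(c).

Let $\Sigma_i$ be the covariance matrix of $\Xi_i$. Letting $t\to0$ in Lemma 3.2(a), and using part (b), we find

$$\operatorname{tr}\Sigma_i^2\le160a_i,\qquad \operatorname{tr}\Big(\sum_i\Sigma_i\Big)^2\le C\sum_{i,l}\sqrt{a_ia_l}\,2^{-|i-l|/4}\le Ca_0. \tag{23}$$

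We replace the $\Xi_i$ by independent vectors $G_i\sim N(0,\Sigma_i)$. For $G\sim N(0,\Sigma)$ and $t^2\operatorname{tr}\Sigma^2<1$,

$$\mathbb Ee^{t\langle G,G'\rangle}=\det(I-t^2\Sigma^2)^{-1/2}\le(1-t^2\operatorname{tr}\Sigma^2)^{-1/2}. \tag{24}$$

Let $V$ be either $\Xi_i$ or $G_i$. Put $F=\langle V,V'\rangle$ and $t=1/(20\sqrt{a_i})\ge1$. In both cases $\mathbb Ee^{tF}\le2$, by Lemma 3.2(a) or by (23) and (24).

The function $Q_i(x)=1+\frac12(x^T\Sigma_ix-\operatorname{tr}\Sigma_i)$ satisfies

$$\int Q_i^2\,d\gamma=\int Q_iL_V\,d\gamma=1+\tfrac12\operatorname{tr}\Sigma_i^2=1+\tfrac12\mathbb EF^2.$$

Since $F$ is symmetric, (19) gives

$$\int(L_V-Q_i)^2d\gamma=\sum_{m\ge2}\frac{\mathbb EF^{2m}}{(2m)!}\le t^{-4}\,\mathbb Ee^{tF}\le Ca_i^2.$$

Therefore $\mathrm{TV}(\Xi_i+g,G_i+g)\le Ca_i$. Adding an independent vector does not increase total variation, so we may replace the summands one at a time. For small $a_0$, (23) and (24) then give

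$$\mathrm{TV}(\Xi+g,g)\le C\sum_ia_i+\mathrm{TV}\Big(\sum_iG_i+g,\;g\Big)\le C\sqrt{a_0}.$$

Choose $a_0$, depending only on $\omega$, so that (22) applies.

Given the $\Delta_i$, the quantity $\|\Xi\|^2$ is a non-negative quadratic polynomial in $(U_i)$. By (20), its conditional mean is at least

$$\frac{c_1^2n}{3}\sum_i\sqrt{a_i}\,u_i^2=\frac{c_1^2\sqrt{a_0}}3\,n\Lambda^2.$$

The Carbery–Wright inequality [17] states that $\mathbb P(|f(U)|\le x\,\mathbb E|f(U)|)\le C\sqrt x$, with $C$ universal, whenever $f\ne0$ is a polynomial of degree at most two and $U$ is uniform on a convex body. With (22), it gives

$$\frac\omega3\le\frac{C\delta}{c_1a_0^{1/4}\Lambda},$$

which is (10). □

### 3.4 Proofs of Corollaries 2.3 and 2.4

*Proof of Corollary 2.3.* Condition (13) says that $\sup_m\Lambda_2(r,m)<\infty$. We check that (12) is equivalent to $\sup_m\Lambda_\infty(r,m)<\infty$. If this supremum equals $\Lambda<\infty$, the series in (12) with $A=2\Lambda^4$ is at most $\sum_N(N+1)^{-2}$. Conversely, under (12) the series is at most $1/2$ for large $A$, by dominated convergence. Then $N\exp(-A/u_{(N)}^4)\le1/2$ for all $m$ and $N$, so $u_{(N)}^4\log(N+1)\le A$.

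Suppose a sequence of norms has profile $r$ and admits adaptive confidence sets. Since $0\in\Theta(1)$, (8) holds with $\beta=\beta'=1/4$ and $\delta=DR(1)$. By (9), $\Lambda_\infty(r,K/4)$ stays bounded as $K\to\infty$, which gives (12). In the Hilbertian case, (10) gives (13) in the same way.

Conversely, suppose $\sup_m\Lambda_q(r,m)<\infty$. The norms $\|\cdot\|_{r,q}$ have profile $r$ by Theorem 2.1. Since $r(k)\ge r(1)>0$, the diameter bound in (6) is at most a constant multiple of $R(k)$. □

*Proof of Corollary 2.4.* For $r(k)=k^{1/2-\alpha}$ we have $w_i^2\simeq2^{-2\alpha i}$. So the norm (2) is equivalent to $\|\cdot\|_{r,2}$, with constants depending only on $\alpha$. Theorem 2.1 gives the rate. The series (13) is $\sum_i2^{i(1-4\alpha)}$, which converges exactly when $\alpha>1/4$. The preceding proof gives both conclusions about adaptation. □

## 4 Technical proofs

*Proof of Lemma 3.1.* Consider randomised estimators with values in the compact set $\Theta(k)$. By Jensen's inequality, each has maximal risk at least $R(k)$. Their risk functions are equicontinuous, because the loss is bounded and $\theta\mapsto\mathbb P_\theta$ is continuous in total variation. So there is a finite set $\Theta_0\subset\Theta(k)$ on which each has maximal risk at least $R(k)/2$.

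The risk vectors form a convex subset of $\mathbb R^{\Theta_0}$ that does not meet $\{x:\max_\theta x_\theta<R(k)/2\}$. A separating hyperplane gives a prior on $\Theta_0$ under which every such estimator has Bayes risk at least $R(k)/2$.

Draw $\theta$ from this prior, generate the data, and draw $\theta'$ from the posterior. Since $\theta'$ is a randomised estimator, $\mathbb E\|\theta-\theta'\|\ge R(k)/2$. The pair $(\theta,\theta')$ is exchangeable, so the difference $\theta-\theta'$ is symmetric. It is also $2k$-sparse.

With $\tilde\theta=X^TY/n$, write

$$\theta-\theta'=(\tilde\theta-\theta')-(\tilde\theta-\theta).$$

The two terms on the right have the same law. Lemma A.2 and the Cauchy–Schwarz inequality give

$$\log\mathbb Ee^{\langle x,\theta-\theta'\rangle}\le8\bar\tau^2|x|^2/n\qquad\text{for }|x|\le n/(8\bar\tau).$$

For larger $|x|$, we have the deterministic bound $\langle x,\theta-\theta'\rangle\le2b|x|\le16\bar\tau^2|x|^2/n$. Hence $\Delta_0=\sqrt n(\theta-\theta')/(6\bar\tau)$ belongs to $\mathcal G(2k)$, and $\mathbb E\|\Delta_0\|\ge\sqrt nR(k)/(12\bar\tau)$.

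It remains to make the norm large almost surely. As $\Delta_0$ takes finitely many values, the function $t\mapsto t\sqrt{\mathbb P(\|\Delta_0\|\ge t)}$ attains a maximum $m$, say at $t_0$. Then

$$\mathbb E\|\Delta_0\|\le\int_0^\infty\min(1,m^2/t^2)\,dt=2m.$$

Put $\pi=\mathbb P(\|\Delta_0\|\ge t_0)$, and let $\Delta$ have the law of $\sqrt\pi\,\Delta_0$ conditioned on $\|\Delta_0\|\ge t_0$. It is symmetric, and $\|\Delta\|\ge m$ almost surely. The inequality $\cosh(\sqrt\pi y)-1\le\pi(\cosh y-1)$ gives $\mathbb E\cosh\langle x,\Delta\rangle\le\mathbb E\cosh\langle x,\Delta_0\rangle$. Thus $\Delta\in\mathcal G(2k)$. □

Lemma 3.2 rests on the next result, which does not involve sparsity. By (19), the quantity $\psi(\lambda)$ below is the Rényi divergence of order two of $\sqrt\lambda\Delta+g$ from $g$. Convexity alone gives $\psi(\lambda)\le\lambda\psi(1)$. Sub-Gaussianity doubles the exponent of $\lambda$.

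**Lemma 4.1** (Quadratic decay). *Let $\Delta$ be a bounded random vector satisfying (18), let $\Delta'$ be an independent copy, and put $\psi(\lambda)=\log\mathbb Ee^{\lambda\langle\Delta,\Delta'\rangle}$. Then*

$$\psi(\lambda)\le14\lambda^2\psi(1),\qquad0\le\lambda\le1.$$

*Proof.* Let $\nu$ be the law of $\Delta+g$ and let $L=L_\Delta$, so that $\int L^2d\gamma=e^{\psi(1)}$. We use the entropy inequality

$$\int f\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^fd\nu.$$

We also use Talagrand's inequality $\mathcal W_2^2(\mu,\gamma)\le2\,\mathrm{KL}(\mu\|\gamma)$ for the quadratic Wasserstein distance [18].

Linear functions in the entropy inequality, together with $\log\int e^{\langle x,z\rangle}d\nu(z)\le|x|^2$, bound the mean of $\mu$. The choice $f=\log L$ gives $\mathrm{KL}(\mu\|\gamma)\le2\,\mathrm{KL}(\mu\|\nu)+\psi(1)$. Thus every $\mu$ with $\mathrm{KL}(\mu\|\nu)<\infty$ satisfies

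$$\Big|\int z\,d\mu(z)\Big|^2\le4\,\mathrm{KL}(\mu\|\nu),\qquad \mathcal W_2^2(\mu,\gamma)\le4\,\mathrm{KL}(\mu\|\nu)+2\psi(1). \tag{25}$$

*Step 1: a coupling for normalised sums.* Let $(Z_1,\dots,Z_N)$ have any law $Q$ with $H=\mathrm{KL}(Q\|\nu^{\otimes N})<\infty$. Let $\mu_j$ be the conditional law of $Z_j$ given $Z_1,\dots,Z_{j-1}$, and put $H_j=\mathrm{KL}(\mu_j\|\nu)$. The chain rule gives $\sum_j\mathbb EH_j=H$.

Following Marton's sequential construction [19], draw $(Z_j,G_j)$, given the earlier pairs, from an optimal coupling of $\mu_j$ and $\gamma$. The $G_j$ are then independent standard Gaussian vectors. By (25), $Z_j-G_j$ has a conditional mean $m_j$ with $|m_j|^2\le4H_j$, and its conditional second moment is at most $4H_j+2\psi(1)$.

Put $\bar Z=N^{-1/2}\sum_jZ_j$ and $\bar G=N^{-1/2}\sum_jG_j$. The martingale differences $Z_j-G_j-m_j$ are orthogonal, so

$$\mathbb E|\bar Z-\bar G|^2\le\frac2N\sum_j\mathbb E|Z_j-G_j|^2+2\sum_j\mathbb E|m_j|^2\le16H+4\psi(1). \tag{26}$$

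The coefficient of $\psi(1)$ here does not grow with $N$.

*Step 2: a Harnack inequality.* Let $\rho=1/3$ and $f=\log L_{\rho\Delta}$. The function $f$ is Lipschitz because $\Delta$ is bounded. For $x,y\in\mathbb R^p$ and $z=\rho(x-y)/\sqrt{1-\rho^2}$, a Gaussian change of measure gives

$$e^{f(x)}=\mathbb EL\big(\rho x+\sqrt{1-\rho^2}\,g\big)=\mathbb E\Big[L\big(\rho y+\sqrt{1-\rho^2}\,g\big)\,e^{\langle z,g\rangle-|z|^2/2}\Big].$$

Cauchy–Schwarz yields the following case of Wang's Harnack inequality [20]:

$$2f(x)\le\log\mathbb EL^2\big(\rho y+\sqrt{1-\rho^2}\,g\big)+\tfrac18|x-y|^2.$$

Evaluate this at $(\bar Z,\bar G)$ and take expectations. Since $\bar G$ has law $\gamma$, Jensen's inequality and (26) give

$$\mathbb E_Qf(\bar Z)\le\tfrac34\psi(1)+H. \tag{27}$$

*Step 3: the choice of $Q$.* Take $dQ\propto e^{f(\bar z)}d\nu^{\otimes N}$. This law has finite relative entropy, and $\mathbb E_Qf(\bar Z)-H=\log\int e^{f(\bar z)}d\nu^{\otimes N}$. Under $\nu^{\otimes N}$, the vector $\bar Z$ has the law of $g+N^{-1/2}\sum_j\Delta^{(j)}$, where the $\Delta^{(j)}$ are independent copies of $\Delta$. By (27), (19) and Jensen's inequality,

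$$e^{3\psi(1)/4}\ge\mathbb E\exp\Big(\frac{\rho}{\sqrt N}\sum_j\langle\Delta,\Delta^{(j)}\rangle\Big)=\mathbb E_\Delta\Big(\mathbb E_{\Delta'}e^{\rho\langle\Delta,\Delta'\rangle/\sqrt N}\Big)^N\ge e^{N\psi(\rho/\sqrt N)}.$$

Hence $\psi(1/(3\sqrt N))\le3\psi(1)/(4N)$ for every integer $N\ge1$.

The function $\psi$ is convex and non-negative with $\psi(0)=0$, so it is non-decreasing on $[0,\infty)$. For $0<\lambda\le1/3$, take $N=\lfloor1/(9\lambda^2)\rfloor\ge1/(18\lambda^2)$ to get $\psi(\lambda)\le14\lambda^2\psi(1)$. For $1/3\le\lambda\le1$, convexity gives $\psi(\lambda)\le\lambda\psi(1)\le3\lambda^2\psi(1)$. □

*Proof of Lemma 3.2.* For a fixed set $S$, (18) gives

$$\mathbb Ee^{|\Delta_S|^2/4}=\mathbb Ee^{\langle g_S,\Delta\rangle/\sqrt2}\le\mathbb Ee^{|g_S|^2/4}=2^{\#S/2}. \tag{28}$$

(a) Let $S$ and $S'$ be the supports of $\Delta$ and $\Delta'$. Then

$$\langle\Delta,\Delta'\rangle=\langle\Delta_{S'},\Delta'_S\rangle\le\tfrac12\big(|\Delta_{S'}|^2+|\Delta'_S|^2\big).$$

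The set $S'$ is independent of $\Delta$. By Cauchy–Schwarz and (28),

$$\mathbb Ee^{\langle\Delta,\Delta'\rangle/4}\le\mathbb Ee^{|\Delta_{S'}|^2/4}\le2^{s/2}.$$

Apply Lemma 4.1 to $\Delta/2$ with $\lambda=4|t|$, and use symmetry. This gives

$$\log\mathbb Ee^{t\langle\Delta,\Delta'\rangle}\le14\cdot16t^2\cdot\tfrac s2\log2\le80st^2.$$

(b) Let $\Sigma$ be the covariance matrix of $\Delta$, let $e_j$ be the $j$-th coordinate vector, and put $\pi_j=\mathbb P(j\in S)$. Then $\sum_j\pi_j\le s$. By (18), the eighth moment of $\langle x,\Delta\rangle$ is bounded by a universal constant for $|x|=1$. Hölder's inequality gives

$$|\Sigma e_j|=\sup_{|x|=1}\mathbb E\big[\mathbf 1\{j\in S\}\langle e_j,\Delta\rangle\langle x,\Delta\rangle\big]\le C\pi_j^{3/4}.$$

Define $\Sigma'$ and $\pi_j'$ in the same way for $\Gamma$. Using $\pi_j'\le1$ and Hölder's inequality again,

$$\mathbb E\langle\Delta,\Gamma\rangle^2=\sum_j\langle\Sigma e_j,\Sigma'e_j\rangle\le C\sum_j\pi_j^{3/4}(\pi_j')^{1/4}\le Cs^{3/4}(s')^{1/4}.$$

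(c) Jensen's inequality and (28), summed over all sets of size $s$, give

$$e^{\mathbb E|\Delta|^2/4}\le\binom ps2^{s/2}\le(ep/s)^s2^{s/2}.$$

Taking logarithms proves the claim. □

*Proof of Lemma 3.3.* Let $\theta=\Xi/\sqrt{2n}$, and let $\bar{\mathbb P}$ be the resulting mixture of the laws $\mathbb P_\theta$. The event $E=\{0\in\mathcal C,\ \operatorname{diam}\mathcal C\le\delta\}$ has $\mathbb P_0(E)\ge1-\beta-\beta'$. If $|\theta|\le b$ and $\|\theta\|>\delta$, then $E$ implies $\theta\notin\mathcal C$, so $\mathbb P_\theta(E)\le\beta$. Therefore

$$\omega\le\mathbb P(\|\theta\|\le\delta)+\mathbb E|\theta|^2/b^2+\mathrm{TV}(\bar{\mathbb P},\mathbb P_0). \tag{29}$$

To bound the last term, define an auxiliary law $\mathbb Q_\theta$ with independent observations. Under it, $Y_i\sim N(0,1)$, and the row $X_i$ given $Y_i$ has law $N(Y_i\theta,I)$. Note that $\mathbb Q_0=\mathbb P_0$. For one observation $(y,x)$, the log-likelihood ratio of $\mathbb P_\theta$ to $\mathbb Q_\theta$ is $\frac12(y^2|\theta|^2-\langle x,\theta\rangle^2)$. Its mean under $\mathbb P_\theta$ is $|\theta|^4/2$. Pinsker's inequality gives

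$$\mathrm{TV}(\mathbb P_\theta,\mathbb Q_\theta)\le\sqrt n\,|\theta|^2/2.$$

Under $\mathbb Q_\theta$ the law of $Y$ does not depend on $\theta$. Given $Y$, the statistic $X^TY/|Y|\sim N(|Y|\theta,I)$ is sufficient. With probability at least $1-2/n$ we have $|Y|^2\le2n$, and then $|Y|\theta=t\Xi$ for some $t\le1$. The Markov kernel $z\mapsto tz+\sqrt{1-t^2}\,g$ preserves $\gamma$, so $\mathrm{TV}(t\Xi+g,g)\le\mathrm{TV}(\Xi+g,g)$. It follows that

$$\mathrm{TV}(\bar{\mathbb P},\mathbb P_0)\le\frac{\sqrt n}2\,\mathbb E|\theta|^2+\frac2n+\mathrm{TV}(\Xi+g,g).$$

Substituting this into (29) completes the proof. □

## A Two facts about the Gaussian design

Throughout this appendix, $|\theta|\le b$, $\tau^2=1+|\theta|^2$ and $\tilde\theta=X^TY/n$.

**Lemma A.1.** *Let $\sigma=|Y|/n$ and $\theta^*=|Y|^2\theta/(n\tau^2)$. Then $\tilde\theta=\theta^*+\sigma\zeta$, where $\zeta$ is independent of $Y$ and $\mathbb P(\zeta\in E)\le\bar\tau\gamma(E)$ for all Borel sets $E$. Moreover,*

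$$\mathbb E\sigma^2\le\bar\tau^2/n,\qquad\mathbb E|\theta^*-\theta|^2\le2b^2/n.$$

*Proof.* Given $Y$, the rows of $X$ are independent with laws $N(Y_i\theta/\tau^2,\Sigma)$, where $\Sigma=I-\theta\theta^T/\tau^2$. This gives the decomposition with $\zeta\sim N(0,\Sigma)$. Since $\Sigma\preceq I$ and $\det\Sigma=\tau^{-2}$, the density of $\zeta$ is at most $\tau$ times that of $g$. The moment bounds follow from $|Y|^2/\tau^2\sim\chi_n^2$. □

**Lemma A.2.** *If $|x|\le n/(4\bar\tau)$, then $\log\mathbb E_\theta e^{\langle x,\tilde\theta-\theta\rangle}\le2\bar\tau^2|x|^2/n$.*

*Proof.* For $x\ne0$, let $\rho$ be the correlation between $\langle x,X_i\rangle$ and $Y_i$. The variable $\langle x,X_i\rangle Y_i-\langle x,\theta\rangle$ has the law of

$$\tau|x|\Big(\frac{1+\rho}2(g_1^2-1)-\frac{1-\rho}2(g_2^2-1)\Big).$$

Apply the bound $\log\mathbb Ee^{t(g_1^2-1)}\le2t^2$, valid for $|t|\le1/4$, and sum over the $n$ observations. □
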